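# Painless Mini-Batching: Interpolation, Line-Search, and Optimal Convergence Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Under interpolation, stochastic gradient descent (SGD) with a stochastic Armijo line-search converges quickly without knowing any problem constants. However, its known rates depend on the worst per-example smoothness constant $L_{\max}$ and do not improve with the batch size $b$. We prove that the unmodified algorithm attains the same rates with $L_{\max}$ replaced by $O(L+L_{\max}/b)$, where $L$ is the smoothness constant of the average loss. This linear speed-up is tight. For $b\gg L_{\max}/L$, we recover the full-batch guarantee including its leading constant. We then combine an Armijo-type test with acceleration. Using $O(T)$ mini-batches, with $T\ge\log_2 b$, the resulting method attains the optimal convex rate $O(LR^2/T^2+L_{\max}R^2/(bT))$, where $R$ is the initial distance to a solution. It requires none of $L$, $L_{\max}$, $R$ or the optimal values, and loses no logarithmic factor. With restarts, it also adapts to unknown strong-convexity.

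## 1 Introduction

Mini-batching is the standard way to parallelize SGD, and its benefit is well understood for models that interpolate the data. On a $\mu$-strongly-convex problem, SGD with a tuned constant step-size needs $O((L+L_{\max}/b)\mu^{-1}\log(1/\epsilon))$ iterations [2, 3]. The ratio $L_{\max}/L$ can be as large as the number of examples, so the gain can be substantial. Obtaining it requires a step-size that depends on two unknown constants.

Vaswani et al. [1] removed this tuning by running an Armijo line-search on the current mini-batch. Their main theorem gives $O((L_{\max}/\bar\mu)\log(1/\epsilon))$ iterations, where $\bar\mu\le\mu$ is the average strong-convexity of the individual losses. They also obtain an $O(L_{\max}R^2/T)$ rate for convex losses. Later work replaced $\bar\mu$ by $\mu$ [4], proved high-probability bounds [5], and exploited non-uniform smoothness [6]. These analyses use a lower bound on the step-size that holds for *every* sample, so they show no gain from mini-batching. Polyak step-sizes [7] can adapt to expected smoothness [8], but they need the losses at a solution.

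Acceleration increases the benefit of large batches. Woodworth and Srebro [9] give an optimal accelerated method that knows the smoothness and a distance bound. Rodomanov et al. [10] need only the diameter of a bounded domain. Accelerated methods that need neither lose logarithmic factors [11, 12] or choose their own batch sizes [13]. For non-smooth stochastic problems, a loss from not knowing the distance is unavoidable [14].

We make two contributions. In Section 3, we prove that SGD with Armijo line-search, exactly as proposed in [1], matches tuned mini-batch SGD for every $b$. In Section 4, we give an accelerated method that attains the optimal convex rate at a fixed batch size without problem constants. To our knowledge, both guarantees are new. The table compares strongly-convex iteration counts for a large maximum step-size, omitting the common factor $\log(1/\epsilon)$.

| Method | Iterations | Constants required |
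|---|---|---|
| SGD + Armijo [1] | $L_{\max}/\bar\mu$ | none |
| SGD + Armijo [4, 5] | $L_{\max}/\mu$ | none |
| Tuned SGD [2, 3] | $L/\mu+L_{\max}/(b\mu)$ | $L$, $L_{\max}$ |
| Tuned acceleration [9] | $\sqrt{L_{\max}/\mu}+L_{\max}/(b\mu)$ | $L_{\max}$, $\mu$, initial gap |
| **SGD + Armijo (Theorem 1)** | $L/\mu+L_{\max}/(b\mu)$ | none |
| **Radius search (Theorem 4)** | $\sqrt{L/\mu}+L_{\max}/(b\mu)+\log(2L_{\max}/\mu)$ | none |

Our proofs build on several existing ideas. Section 3 uses replace-one stability [15], previously applied to mini-batch proximal methods [16], and Esseen's Fourier argument for small-ball probabilities [17]. The inner routine of Section 4 is an optimistic anytime online-to-batch scheme [18, 19]. Certifying accuracy by averaged linearizations appears in [20], and estimating a radius before optimizing over a ball appears in [21]. The new ingredients are the step-size bound of Lemma 1 and the radius test of Section 4.

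## 2 Assumptions

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$. Each $f_i$ is convex and $L_{\max}$-smooth, and $f$ is $L$-smooth with $0<L\le L_{\max}$. *Interpolation* means that the set $\mathcal X^*$ of minimizers of $f$ is non-empty and its points minimize every $f_i$. Let $w^*$ be the point of $\mathcal X^*$ closest to the initial point $w_0$, and let $R=\|w_0-w^*\|$.

A mini-batch $B=(i_1,\dots,i_b)$ consists of independent uniform indices, and $f_B=\frac1b\sum_j f_{i_j}$. Adding constants to the $f_i$ does not affect our algorithms. In the proofs we therefore take $f_i(w^*)=0$, so that $f_i\ge0$.

Write $D_h(u,v)=h(u)-h(v)-\langle\nabla h(v),u-v\rangle$. We use the standard inequalities for a convex, $M$-smooth function $h$:

$$\|\nabla h(u)-\nabla h(v)\|^2\le 2M\,D_h(u,v)\le M^2\|u-v\|^2.\tag{1}$$

## 3 Mini-Batch Stochastic Gradient Descent

SGD draws a fresh mini-batch $B_k$ and sets $w_{k+1}=w_k-\eta_k\nabla f_{B_k}(w_k)$.

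### 3.1 Armijo line-search

For $c\in(0,1)$, a step-size $\eta$ is *acceptable* for $f_B$ at $w$ if

$$f_B(w-\eta\nabla f_B(w))\le f_B(w)-c\,\eta\|\nabla f_B(w)\|^2.\tag{2}$$

Each iteration starts from $\eta_{\max}$ and multiplies the step-size by $\beta\in(0,1)$ until it is acceptable. We let $\beta=1$ denote the idealized search analyzed in [1], which returns the largest acceptable $\eta\le\eta_{\max}$. Define

$$\hat\eta(M)=\min\left\{\frac{2\beta(1-c)}{M},\ \eta_{\max}\right\}.$$

The full-batch line-search guarantees a step-size of $\hat\eta(L)$, whereas [1] uses $\eta_k\ge\hat\eta(L_{\max})$.

This gap cannot be closed by bounding the smoothness of $f_B$. For example, index the coordinates by the $b$-element subsets $A$ of $\{1,\dots,n\}$, and let $f_i(w)=\frac12\sum_{A\ni i}w_A^2$. Then $L=\mu=b/n$, yet *every* $f_B$ has smoothness constant $L_{\max}=1$. We instead control the curvature of $f_B$ along its own gradient.

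**Lemma 1.** *Condition on $w_k$ and on the index in any one fixed position of $B_k$. Then:*

*(i)* $\ \mathbb E[\eta_k]\ge\frac19\,\hat\eta\big(7(L+L_{\max}/b)\big)$.

*(ii) For each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\eta_k\ge\hat\eta\Big(\big(\sqrt L+125\,\delta^{-3/2}\sqrt{L_{\max}/b}\big)^2\Big).$$

*Moreover, $\mathbb E[\eta_k]\ge\bar\eta_b$, where*

$$\bar\eta_b=\max\left\{\hat\eta(L_{\max}),\ \ \frac19\hat\eta\Big(7\Big(L+\frac{L_{\max}}b\Big)\Big),\ \ \Big(1-18\Big(\frac{L_{\max}}{bL}\Big)^{1/5}\Big)\hat\eta(L)\right\}.$$

The proof, in Appendix A, does not use interpolation. Conditioning on one example is essential, because it rules out large steps occurring only on mini-batches with small loss.

### 3.2 Convergence rates

The next two theorems are proved in Appendix B.

**Theorem 1 (Strongly-Convex).** *Suppose that (a) the assumptions of Section 2 hold and (b) $f$ is $\mu$-strongly-convex. For every $b\ge1$, $\eta_{\max}>0$ and $c\in[1/2,1)$, SGD with Armijo line-search satisfies*

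$$\mathbb E\|w_T-w^*\|^2\le(1-\mu\bar\eta_b)^T R^2 .$$

**Theorem 2 (Convex).** *Under the assumptions of Section 2, for every $b\ge1$, $\eta_{\max}>0$ and $c\in(1/2,1)$, the average $\bar w_T=\frac1T\sum_{k=0}^{T-1}w_k$ satisfies*

$$\mathbb E[f(\bar w_T)-f(w^*)]\le\frac{c\,R^2}{(2c-1)\,\bar\eta_b\,T}.$$

The first term of $\bar\eta_b$ ensures that these bounds are never worse than those of [1]. The second gives a speed-up linear in $b$ until $b\approx L_{\max}/L$, provided $\eta_{\max}$ is large. The third shows that the bounds approach their full-batch values as $bL/L_{\max}\to\infty$, uniformly in $n$ and $d$. In the example above with $n=b^2$, the guarantee improves from $O(b\log(1/\epsilon))$ iterations [4] to $O(\log(1/\epsilon))$.

Both terms in $L/\mu+L_{\max}/(b\mu)$ are necessary. If all $f_i$ equal one quadratic, then $c=1/2$, $\beta=1$ and a large $\eta_{\max}$ give exact line-search. Its classical worst-case contraction is $((L-\mu)/(L+\mu))^2$. If a fraction $\mu/L_{\max}$ of the losses equal $L_{\max}w^2/2$ and the rest vanish, then $\mathbb E w_T^2\ge(1-\mu/L_{\max})^{bT}w_0^2$.

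## 4 Accelerated Stochastic Gradient Method

An adaptive accelerated method needs no step-size when it is restricted to a ball. We therefore search over the *radius* of the ball.

### 4.1 Radius search

Let $A_k=k(k+1)/2$. The inner routine works in the ball $\mathcal B_r=\{u:\|u-w_0\|\le r\}$ and uses fresh mini-batches $B_0,\dots,B_K$.

**Algorithm 1: `Accel`$(r,K)$**

1. Set $x_0=w_0$, $g_0=\nabla f_{B_0}(x_0)$ and $s_0=0$.
2. For $k=1,\dots,K$, with the convention $0/0=0$, set

$$v_k=\sum_{j<k}jg_j+kg_{k-1},\qquad z_k=w_0-\frac{r\,v_k}{\max\{s_{k-1},\|v_k\|\}},\qquad x_k=\frac{A_{k-1}x_{k-1}+kz_k}{A_k},$$

$$g_k=\nabla f_{B_k}(x_k),\qquad s_k=\sqrt{s_{k-1}^2+k^2\|g_k-g_{k-1}\|^2}.$$

3. With $\ell_k(u)=f_{B_k}(x_k)+\langle g_k,u-x_k\rangle$, return

$$x_K,\qquad F=\frac1{A_K}\sum_{k=1}^Kkf_{B_k},\qquad \ell=\frac1{A_K}\sum_{k=1}^Kk\ell_k .$$

The affine function $\ell$ is a lower bound on $F$. We also write $F=\sum_j\alpha_jf_{i_j}$ as a sum over its $bK$ sampled examples. The weights are deterministic, sum to one, and satisfy $\alpha_j\le2/(bK)$.

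In the next algorithm, "acceptable" refers to (2) for a single example with $c=1/2$. The budget $T\ge2$ is a power of two.

**Algorithm 2: `RadiusSearch`$(w_0,\eta_{\max},b,T)$**

1. Draw $T$ mini-batches. Let $i$ be a sampled example with the largest gradient norm $\tau=\|\nabla f_i(w_0)\|$. If $\tau=0$, return $w_0$.
2. Starting at $\eta=\eta_{\max}$, halve $\eta$ until it is acceptable for $f_i$ at $w_0$. Set $r=\eta\tau$. From now on, replace any sampled loss whose gradient norm at $w_0$ exceeds $\tau$ by the zero function.
3. For $K=1,\dots,1$ ($T$ times) and then $K=2,4,\dots,T$, perform the following *trial*.
   - Run `Accel`$(r,K)$ twice, independently. Keep the point $x$ from the first run and $F,\ell$ from the second.
   - Halve $\eta$ until it is acceptable at $x$ for every example in $F$. Set $\Delta=\frac\eta2\sum_j\alpha_j\|\nabla f_{i_j}(x)\|^2$.
   - Replace $r$ by $8r$ if

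$$F(x)-\Delta<\ell(w_0)-\frac r2\|\nabla\ell\|.\tag{3}$$

4. Return the last $x$.

Like the Armijo condition, (3) asks for half of the decrease predicted by a linear model. Under interpolation, $F(x)-\Delta$ is an upper bound on the unknown value $F(w^*)$. We show that passing the test certifies $r<2R$, and that failing is unlikely unless the ball already contains a good point.

### 4.2 Convergence rates

Let $H=\max\{2L_{\max},1/\eta_{\max}\}$. The following results are proved in Appendix C.

**Theorem 3 (Convex, accelerated).** *Under the assumptions of Section 2, Algorithm 2 draws at most $11T$ mini-batches. For a universal constant $C$, its output satisfies*

$$\mathbb E[f(x)-f(w^*)]\le C\left(\frac L{T^2}+\frac H{bT}+\frac H{4^T}\right)R^2 .$$

The last term is dominated by the second once $T\ge\log_2b$. For large $\eta_{\max}$, the other two terms are optimal among bounds independent of $n$ and $d$, whenever they improve on the trivial bound $LR^2$. The first is the deterministic lower bound [22]. The second is a sample-complexity bound [9]. To see it, let a fraction $1/(2N)$ of the losses equal $\frac{L_{\max}}2(w\pm R)^2$, with one unknown sign, and let the rest vanish. With probability at least $1/2$, $N$ samples reveal nothing, so any method has error at least $L_{\max}R^2/(8N)$ for one of the signs.

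For a target accuracy $\epsilon\in(0,1)$, the *restarted* method proceeds in rounds $T=2,4,8,\dots$. Each round starts at $w_0$ and applies Algorithm 2 in succession $\lceil\log_2(1/\epsilon)\rceil$ times, starting each call from the previous output.

**Theorem 4 (Strongly-Convex, accelerated).** *Suppose that (a) the assumptions of Section 2 hold and (b) $f(w)-f(w^*)\ge\frac\mu2\operatorname{dist}(w,\mathcal X^*)^2$ for all $w$, where $0<\mu\le L$. Within*

$$O\left(\Big(\sqrt{\frac L\mu}+\frac H{b\mu}+\log\frac H\mu\Big)\Big\lceil\log_2\frac1\epsilon\Big\rceil\right)$$

*mini-batches, the restarted method completes a round whose output satisfies $\mathbb E\operatorname{dist}(x,\mathcal X^*)^2\le\epsilon R^2$. All later rounds satisfy the same bound.*

Condition (b) is implied by strong-convexity, and the method does not use $\mu$.

## 5 Practical Considerations

Theorems 1 and 2 require no change to the algorithm analyzed in [1]. They suggest choosing $\eta_{\max}$ generously, since a small cap prevents the speed-up.

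Algorithm 2 uses at most three gradient and three function evaluations per sampled example. Its step-size $\eta$ never increases, so backtracking adds at most $\log_2(H\eta_{\max})$ mini-batch function evaluations per call. All evaluations within a mini-batch can run in parallel, but they involve per-example gradients and trial points. Our constants for this algorithm are large, and we have not evaluated it empirically.

## 6 Conclusion

Under interpolation, the stochastic Armijo line-search obtains the full benefit of mini-batching without tuning. A related test on the radius gives the optimal accelerated convex rate. Both analyses rely on convexity of the individual losses and on sampling with replacement. Relaxing these requirements is left open.

## References

1. S. Vaswani, A. Mishkin, I. Laradji, M. Schmidt, G. Gidel, S. Lacoste-Julien. Painless stochastic gradient: Interpolation, line-search, and convergence rates. NeurIPS, 2019.
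2. S. Ma, R. Bassily, M. Belkin. The power of interpolation. ICML, 2018.
3. R. Gower et al. SGD: General analysis and improved rates. ICML, 2019.
4. A. Mishkin. Interpolation, growth conditions, and stochastic gradient descent. MSc thesis, UBC, 2020.
5. L. Galli, D. A. Parletta, A. Paudice. Taming the tails of stochastic gradient descent in the interpolation regime. arXiv:2611.24562.
6. S. Vaswani, R. Babanezhad. Armijo line-search can make (stochastic) gradient descent provably faster. ICML, 2025.
7. N. Loizou, S. Vaswani, I. Laradji, S. Lacoste-Julien. Stochastic Polyak step-size for SGD. AISTATS, 2021.
8. R. Gower et al. Analysis of an idealized stochastic Polyak method and its application to black-box model distillation. Preprint, 2025.
9. B. Woodworth, N. Srebro. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. NeurIPS, 2021.
10. A. Rodomanov, X. Jiang, S. Stich. Universality of AdaGrad stepsizes for stochastic optimization. arXiv:2406.06398.
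11. I. Kreisler, M. Ivgi, O. Hinder, Y. Carmon. Accelerated parameter-free stochastic optimization. COLT, 2024.
12. Y. Zhao et al. Towards fully parameter-free stochastic optimization: Grid search with self-bounding analysis. arXiv:2604.16888.
13. Y. Ji, G. Lan. Stochastic auto-conditioned fast gradient methods with optimal rates. arXiv:2604.06525.
14. Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. COLT, 2024.
15. O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
16. Q. Deng, W. Gao. Minibatch and momentum model-based methods for stochastic weakly convex optimization. NeurIPS, 2021.
17. C.-G. Esseen. On the concentration function of a sum of independent random variables. Z. Wahrscheinlichkeitstheorie verw. Geb., 1968.
18. A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.
19. P. Joulani, A. Raj, A. György, C. Szepesvári. A simpler approach to accelerated optimization: Iterative averaging meets optimism. ICML, 2020.
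20. G. Lan, A. Nemirovski, A. Shapiro. Validation analysis of mirror descent stochastic approximation method. Math. Program., 2012.
21. J. Lawrence et al. The sample complexity of parameter-free stochastic convex optimization. arXiv:2506.11336.
22. A. Nemirovski, D. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

## A Proof of Lemma 1

### A.1 Common facts

By convexity, the acceptable step-sizes form an interval containing $0$. Hence,

$$\eta\text{ is acceptable}\implies\eta_k\ge\min\{\beta\eta,\eta_{\max}\}.\tag{4}$$

Fix $w=w_k$ and a deterministic $\eta>0$. By symmetry we may condition on $i_1$, and we do so throughout. Put

$$\lambda=\frac{L_{\max}}b,\qquad u_j=\frac\eta b\nabla f_{i_j}(w),\qquad S=\sum_{j=1}^bu_j,\qquad q_i(v)=2D_{f_i}(w-v,w).$$

Condition (2) is equivalent to

$$\frac1b\sum_{j=1}^bq_{i_j}(S)\le\frac{2(1-c)}\eta\|S\|^2.\tag{5}$$

By (1),

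$$0\le q_i(v)\le L_{\max}\|v\|^2,\qquad \mathbb E_i\,q_i(v)\le L\|v\|^2,\qquad\|\nabla q_i\|^2\le4L_{\max}q_i.$$

The first bound and (4) give $\eta_k\ge\hat\eta(L_{\max})$. This proves the lemma for $b=1$, so assume $b\ge2$. The last bound shows that $\sqrt{q_i}$ is $\sqrt{L_{\max}}$-Lipschitz.

For $j\ge2$, draw independent copies $i_j'$ with corresponding vectors $u_j'$. Let $S^j=S-u_j+u_j'$, which is independent of $i_j$.

### A.2 Proof of part (i)

Conditionally on the unordered pairs $\{i_j,i_j'\}$, we can write $S=m+\sum_{j\ge2}\sigma_jd_j$. Here the $\sigma_j$ are independent uniform signs, $\sigma_jd_j=(u_j-u_j')/2$, and $m=u_1+\sum_{j\ge2}(u_j+u_j')/2$. Let

$$W=\mathbb E_\sigma\|S\|^2=\|m\|^2+\sum_j\|d_j\|^2.$$

Expanding the square gives

$$\operatorname{Var}_\sigma\|S\|^2=4\sum_j\langle m,d_j\rangle^2+4\sum_{j<l}\langle d_j,d_l\rangle^2\le2W^2.$$

Define $X=\|S\|^2/W$ and $Q=\frac1{bW}\sum_jq_{i_j}(S)$. If $W=0$, then $S=0$ and (5) holds, and we set $X=1$, $Q=0$. Thus $\mathbb EX=1$ and $\mathbb EX^2\le3$.

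Let $W_j$ be the average of $\|S^j\|^2$ over all signs except $\sigma_j$. It is a function of the indices other than $i_j$. Its average over $\sigma_j$ is $W$, so $W_j\le2W$. Integrating over $i_j$ first, with $0/0=0$,

$$\mathbb E\frac{q_{i_j}(S^j)}W\le2\,\mathbb E\frac{q_{i_j}(S^j)}{W_j}\le2L\,\mathbb E\frac{\|S^j\|^2}{W_j}\le2L.$$

The Lipschitz property and $(x+y)^2\le3x^2+\frac32y^2$ give

$$q_{i_j}(S)\le3q_{i_j}(S^j)+6L_{\max}\|d_j\|^2.$$

For $j=1$ we use $q_{i_1}(S)\le L_{\max}\|S\|^2$. Summing over $j$ yields $\mathbb EQ\le\lambda+6L+6\lambda\le7(L+\lambda)$.

When (5) fails, $X<\eta Q/(2(1-c))$. By Cauchy–Schwarz,

$$\sqrt{3\,\mathbb P(\eta\text{ acceptable})}\ge\mathbb E[X\mathbf 1\{\eta\text{ acceptable}\}]\ge1-\frac{7(L+\lambda)\eta}{2(1-c)}.$$

Let $a=\hat\eta(7(L+\lambda))$. For $0<t\le a$, taking $\eta=t/\beta$ in (4) gives $\mathbb P(\eta_k\ge t)\ge\frac13(1-t/a)^2$. Integrating over $t$ gives $\mathbb E\eta_k\ge a/9$. ∎

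### A.3 Proof of part (ii)

**Step 1: the mini-batch gradient is rarely small.** For $\theta>0$, let

$$y=(u_2-u_2')/\theta,\qquad m(y)=\min\{1,\|y\|\},\qquad I=I(\theta)=(b-1)\,\mathbb E\,m(y)^2.$$

We claim that, when $I>0$,

$$\mathbb P(\|S\|\le\theta)\le6/\sqrt I.\tag{6}$$

Let $\zeta$ be a standard Gaussian vector and $\chi$ the characteristic function of $u_2/\theta$. Then $|\chi(\zeta)|^2=\mathbb E_y\cos\langle\zeta,y\rangle$, so

$$\mathbb E\,e^{-\|S\|^2/(2\theta^2)}\le\mathbb E_\zeta|\chi(\zeta)|^{b-1}\le\mathbb E_\zeta\exp\Big(-\frac{b-1}2\,\mathbb E_y[1-\cos\langle\zeta,y\rangle]\Big).$$

Apply Jensen's inequality to the law of $y$ reweighted by $m(y)^2$. The last expression is at most

$$\sup_{y\ne0}\ \mathbb E_\zeta\exp\Big(-\frac{I\,(1-\cos\langle\zeta,y\rangle)}{2m(y)^2}\Big).$$

The sum of a unimodal density over a lattice of spacing $2\pi$ is at most its maximum plus $1/(2\pi)$. Hence $\langle\zeta,y\rangle$, reduced modulo $2\pi$ to $[-\pi,\pi]$, has density at most

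$$\frac1{\sqrt{2\pi}\,\|y\|}+\frac1{2\pi}\le\frac{0.56}{m(y)}.$$

On this interval $1-\cos t\ge2t^2/\pi^2$, so a Gaussian integral bounds the supremum by $0.56\,\pi^{3/2}/\sqrt I$. Markov's inequality costs a further factor $\sqrt e$ and proves (6).

Put $\delta'=\delta/3$ and $I_0=36/\delta'^2$. The function $I(\theta)$ is continuous and tends to $0$ as $\theta\to\infty$. If it attains $I_0$, choose such a $\theta$. Otherwise, choose $\theta$ below all of the finitely many non-zero values of $\|S\|$. In both cases,

$$I(\theta)\le I_0,\qquad\mathbb P(0<\|S\|<\theta)\le\delta'.\tag{7}$$

**Step 2: replacing one example.** Let $\phi_i(v)=\sqrt{q_i(v)}/\max\{\|v\|,\theta\}$. The facts in Section A.1 imply

$$\phi_i(v)^2\le L_{\max},\qquad\mathbb E_i\,\phi_i(v)^2\le L,\qquad|\phi_i(v)-\phi_i(v')|^2\le4L_{\max}\min\Big\{1,\frac{\|v-v'\|^2}{\theta^2}\Big\}.\tag{8}$$

Put $Y_j=\phi_{i_j}(S^j)^2$ and

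$$U=\frac1b\sum_{j\ge2}Y_j,\qquad V=\frac1b\Big[\phi_{i_1}(S)^2+\sum_{j\ge2}\big(\phi_{i_j}(S)-\phi_{i_j}(S^j)\big)^2\Big].$$

The triangle inequality in $\mathbb R^b$ gives

$$\Big(\frac1b\sum_j\phi_{i_j}(S)^2\Big)^{1/2}\le\sqrt U+\sqrt V.\tag{9}$$

By (7) and (8), $\mathbb EV\le\lambda(1+4I_0)\le5\lambda I_0$.

**Step 3: the upper tail of $U$.** Let $\mathbb E_j$ integrate out $i_j$, and let $P_j=\mathrm{Id}-\mathbb E_j$. These are commuting orthogonal projections on square-integrable random variables. Since $\mathbb E_jY_j\le L$, we have $U\le L+Z$ with $Z=\frac1b\sum_{j\ge2}P_jY_j$.

The diagonal terms satisfy $\mathbb E(P_jY_j)^2\le\mathbb EY_j^2\le LL_{\max}$. For $j\ne l$,

$$\mathbb E[(P_jY_j)(P_lY_l)]=\mathbb E[(P_lY_j)(P_jY_l)].$$

Let $S^{jl}=S^j-u_l+u_l'$. The index $i_j$ is independent of $(S^j,S^{jl})$. Factoring a difference of squares and using (7) and (8),

$$\mathbb E(P_lY_j)^2=\frac12\,\mathbb E\big(\phi_{i_j}(S^j)^2-\phi_{i_j}(S^{jl})^2\big)^2\le\frac12\cdot4L\cdot\frac{4L_{\max}I_0}{b-1}.$$

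Applying Cauchy–Schwarz to the off-diagonal terms gives $\mathbb EZ^2\le L\lambda(1+8I_0)\le9L\lambda I_0$.

**Step 4: combining the bounds.** Let $t=\sqrt{\lambda I_0/\delta'}$. By (7) and Markov's inequality, with probability at least $1-\delta$ all of the following hold:

- $V\le5t^2$;
- $Z\le3\sqrt L\,t$;
- either $S=0$ or $\|S\|\ge\theta$.

On this event, the right side of (9) is at most

$$\sqrt L+\big(\tfrac32+\sqrt5\big)t\le\sqrt L+125\,\delta^{-3/2}\sqrt\lambda=:\sqrt M.$$

The number $M$ does not depend on $\eta$. Choosing $\eta=2(1-c)/M$ makes (5) hold on this event, and (4) proves (ii).

It remains to derive the third term of $\bar\eta_b$. Let $x=(\lambda/L)^{1/5}$. The claim is trivial if $x\ge1/10$. Otherwise, (ii) with $\delta=10x$ gives

$$\mathbb E\eta_k\ge\frac{1-10x}{(1+4x)^2}\,\hat\eta(L)\ge(1-18x)\,\hat\eta(L).\qquad∎$$

## B Proofs for Theorems 1 and 2

Let $B=B_k$ and $g=\nabla f_B(w_k)$. Since $f_B(w^*)=0$,

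$$\langle g,w_k-w^*\rangle=f_B(w_k)+D_{f_B}(w^*,w_k).$$

Condition (2) and $f_B\ge0$ give $\eta_k\|g\|^2\le f_B(w_k)/c$. Expanding the update,

$$\|w_{k+1}-w^*\|^2\le\|w_k-w^*\|^2-\frac1b\sum_{j=1}^b\eta_k\Big[2D_{f_{i_j}}(w^*,w_k)+\Big(2-\frac1c\Big)f_{i_j}(w_k)\Big].$$

For $c\ge1/2$, the $j$th bracket is non-negative and depends only on $(w_k,i_j)$. Applying Lemma 1 to each term separately,

$$\mathbb E\big[\|w_{k+1}-w^*\|^2\mid w_k\big]\le\|w_k-w^*\|^2-\bar\eta_b\Big[2D_f(w^*,w_k)+\Big(2-\frac1c\Big)f(w_k)\Big].$$

For Theorem 1, use $2D_f(w^*,w_k)\ge\mu\|w_k-w^*\|^2$ and iterate. For Theorem 2, drop $D_f\ge0$, sum over $k$, and apply Jensen's inequality. ∎

## C Proofs for the Accelerated Method

### C.1 Common facts

Algorithm 2 draws $T$ mini-batches in step 1 and $4T$ in the trials with $K=1$. The other trials draw $\sum_K2(K+1)\le6T$, for a total of at most $11T$.

Condition on step 1 and suppose $\tau>0$. Let $\tilde f_i=f_i$ if $\|\nabla f_i(w_0)\|\le\tau$, and $\tilde f_i=0$ otherwise. These losses are convex, $L_{\max}$-smooth and minimized at $w^*$. Their average $\tilde f$ is $L$-smooth because $0\le D_{\tilde f}\le D_f$. The trials sample from these losses, and we drop the tildes until Section C.4.

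Throughout the algorithm,

$$\eta\ge1/H,\qquad\tau/H\le r\le16R.\tag{10}$$

Indeed, every $\eta\le1/L_{\max}$ is acceptable, which gives both lower bounds. For the example selected in step 1, $\eta\tau^2/2\le f_i(w_0)\le\tau R$, so initially $r\le2R$. In a trial, acceptability gives $\Delta\le F(x)$. If (3) holds, then

$$\ell(w^*)\le F(w^*)=0\le F(x)-\Delta<\ell(w_0)-\frac r2\|\nabla\ell\|.$$

Therefore $\frac r2\|\nabla\ell\|<R\|\nabla\ell\|$. The radius thus increases only when $r<2R$, proving (10).

For a given trial, condition on the past. Let $p$ minimize $f$ over $\mathcal B_r$, and define

$$h=f(p),\qquad\nu=\frac1H\,\mathbb E_i\|\nabla f_i(p)\|^2,\qquad\varepsilon_K=\frac L{K^2}+\frac H{bK},\qquad\rho=\varepsilon_Kr^2.$$

Applying (1) at $p$ and $w^*$ gives $\nu\le h$.

### C.2 The inner routine

The next lemma is a primal-dual counterpart of [10, Theorem 5.3].

**Lemma 2.** *The output of `Accel`$(r,K)$ satisfies*

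$$\gamma:=\mathbb E\Big[f(x_K)-\min_{\mathcal B_r}\ell\Big]\le235\rho+26\sqrt{\rho\nu}.$$

*Proof.* All minima are over $\mathcal B_r$. Let

$$\Psi_k(u)=\sum_{j=1}^kj\ell_j(u)+\frac{s_k}{2r}\|u-w_0\|^2,\qquad e_k=k\|g_k-g_{k-1}\|.$$

The point $z_k$ minimizes $\Psi_{k-1}+k\langle g_{k-1},\cdot\rangle$, which is $(s_{k-1}/r)$-strongly-convex. For $u\in\mathcal B_r$, write $\|u-z_k\|=rt$ with $t\in[0,2]$. Then

$$\Psi_k(u)\ge\Psi_{k-1}(z_k)+k\ell_k(z_k)-r\big(e_kt-s_{k-1}t^2/2\big).$$

Since $t^2+(2-t^2/2)^2\le4$, Cauchy–Schwarz gives $e_kt+s_{k-1}(2-t^2/2)\le2s_k$. Hence

$$\min\Psi_k\ge\min\Psi_{k-1}+k\ell_k(z_k)-2r(s_k-s_{k-1}).$$

Summing over $k$ and using $\min\Psi_K\le A_K\min\ell+rs_K/2$,

$$\sum_{k=1}^Kk\ell_k(z_k)\le A_K\min\ell+\tfrac52rs_K.\tag{11}$$

Let $\mathcal D=\sum_{k=1}^KA_{k-1}D_f(x_{k-1},x_k)$. Using $A_{k-1}(x_k-x_{k-1})=k(z_k-x_k)$ and telescoping,

$$A_Kf(x_K)=\sum_{k=1}^Kk\big[f(x_k)+\langle\nabla f(x_k),z_k-x_k\rangle\big]-\mathcal D.$$

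The points $x_k,z_k$ are chosen before $B_k$ is drawn, so the $k$th bracket has the same expectation as $\ell_k(z_k)$. By (11),

$$A_K\gamma\le\mathbb E\big[\tfrac52rs_K-\mathcal D\big].\tag{12}$$

Let $\xi_k=g_k-\nabla f(x_k)$ and $N=\sum_{k=1}^Kk^2\|\xi_k-\xi_{k-1}\|^2$. We have $\|x_1-x_0\|\le r$, and $k^2\le4A_{k-1}$ for $k\ge2$. The triangle inequality and (1) therefore give

$$s_K\le Lr+\sqrt{8L\mathcal D}+\sqrt N.$$

Since $\frac52r\sqrt{8L\mathcal D}\le\mathcal D+\frac{25}2Lr^2$, inequality (12) becomes

$$A_K\gamma\le15Lr^2+\tfrac52r\sqrt{\mathbb EN}.\tag{13}$$

By (1) and independence within a mini-batch,

$$\mathbb E\|\xi_k\|^2\le\frac{2H}b\big(\nu+\mathbb ED_f(p,x_k)\big).$$

Moreover, $D_f(p,x_0)\le Lr^2/2$ and

$$\frac1{A_K}\sum_{k=1}^Kk\,\mathbb ED_f(p,x_k)=\mathbb E[f(p)-\ell(p)]\le\gamma.$$

The $\xi_k$ are martingale differences, so

$$\mathbb EN\le\mathbb E\|\xi_0\|^2+5K\sum_{k=1}^Kk\,\mathbb E\|\xi_k\|^2\le\frac Hb\big[Lr^2+12KA_K(\nu+\gamma)\big].$$

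Substitute this into (13), using $A_K\ge K^2/2$ and $2\sqrt{LH/b}\le L+H/b$. We obtain

$$\gamma\le33\rho+13\sqrt{\rho\nu}+13\sqrt{\rho\gamma}.$$

The bound $13\sqrt{\rho\gamma}\le(\gamma+169\rho)/2$ completes the proof. ∎

### C.3 The radius test

**Lemma 3.** *For a universal constant $C_1$, every trial satisfies*

$$\mathbb P\big((3)\text{ fails}\big)\cdot\frac hr\le\frac1{16}\cdot\frac hr+C_1\varepsilon_KR.$$

*Proof.* We may assume $h>0$. Define

$$\Gamma=F(x)-\min_{\mathcal B_r}\ell,\qquad\Gamma'=F(p)-\ell(p),\qquad G=\Gamma+\Gamma'.$$

Both $\Gamma$ and $\Gamma'$ are non-negative. The two runs are independent and identically distributed, so $\mathbb E\Gamma=\gamma$. Also $\mathbb E\Gamma'=\mathbb E[f(p)-\ell(p)]\le\gamma$, and hence $\mathbb EG\le2\gamma$.

Suppose (3) fails. Since $\min_{\mathcal B_r}\ell=\ell(w_0)-r\|\nabla\ell\|$, this means

$$\Delta+\frac r2\|\nabla\ell\|\le\Gamma.$$

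We draw two consequences. First, $\ell(w^*)\le0$ and $\|p-w^*\|\le17R$, so

$$F(p)\le\Gamma'+17R\|\nabla\ell\|\le34\,\frac Rr\,G.\tag{14}$$

Second, let $y_j$ be the point at which example $i_j$ was linearized. For every $u$,

$$F(u)-\ell(u)=\sum_j\alpha_jD_{f_{i_j}}(u,y_j).$$

Decompose $\nabla f_{i_j}(p)$ as

$$[\nabla f_{i_j}(p)-\nabla f_{i_j}(y_j)]+[\nabla f_{i_j}(y_j)-\nabla f_{i_j}(x)]+\nabla f_{i_j}(x).$$

Using (1), $F(x)-\ell(x)\le\Gamma$ and $\eta\ge1/H$ gives

$$\hat\nu:=\frac1H\sum_j\alpha_j\|\nabla f_{i_j}(p)\|^2\le3(\Gamma'+\Gamma+2\Delta)\le9G.\tag{15}$$

We next bound the lower tails of $F(p)$ and $\hat\nu$. By (10), every loss satisfies

$$\|\nabla f_i(p)\|\le\tau+L_{\max}r\le2Hr,\qquad 0\le f_i(p)\le\|\nabla f_i(p)\|\,\|p-w^*\|\le34HrR.$$

For independent $Y_j\in[0,M]$ with common mean $m>0$, Chebyshev's inequality gives

$$\mathbb P\Big(\sum_j\alpha_jY_j<\frac m2\Big)\le\frac{8M}{bKm}.$$

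Apply this to $F(p)$ and $\hat\nu$, whose means are $h$ and $\nu$. Here $\nu>0$, since otherwise $p$ would minimize every loss and $h$ would vanish. Combining with (14), (15) and Markov's inequality for $G$,

$$\mathbb P\big((3)\text{ fails}\big)\le\min\left\{\frac{R\,(272\rho+136\gamma)}{rh},\ \frac{32\rho+36\gamma}\nu\right\}.$$

By Lemma 2, there is a universal $C_0$ such that the second expression is at most $1/16$ whenever $\nu\ge C_0\rho$. If $\nu<C_0\rho$, then $\gamma\le(235+26\sqrt{C_0})\rho$. The first expression is then at most $C_1\varepsilon_KrR/h$ for a universal $C_1$. ∎

### C.4 Proof for Theorem 3

We track the potential $\psi=r^{-1}\min_{\mathcal B_r}\tilde f$. Initially $\psi\le\tilde f(w_0)/r\le\tau R/r\le HR$. A successful trial divides $\psi$ by at least $8$, and a failed trial leaves it unchanged. By Lemma 3, its value after a trial satisfies

$$\mathbb E[\psi^+\mid\text{past}]\le\tfrac3{16}\psi+C_1\varepsilon_KR.$$

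After the $T$ trials with $K=1$, we therefore have $\mathbb E\psi\le HR\,4^{-T}+\frac{16}{13}C_1\varepsilon_1R$.

For $K\ge2$, let $\psi_K$ be the potential just before the trial of length $K$. We claim that

$$\mathbb E\psi_K\le HR\,4^{-T}+16C_1\varepsilon_KR.\tag{16}$$

The case $K=2$ follows from $\varepsilon_1\le4\varepsilon_2$. The induction step follows from $(\frac3{16}\cdot16+1)\varepsilon_K=4\varepsilon_K\le16\varepsilon_{2K}$.

In the last trial, $\mathbb E\min\ell\le\mathbb E\ell(p)\le h$. Lemma 2 and $\nu\le h$ give

$$\mathbb E[\tilde f(x)\mid\text{past}]\le h+\gamma\le14h+248\rho.$$

By (10), $h\le16R\psi_T$ and $\rho\le256\varepsilon_TR^2$. Together with (16), this yields

$$\mathbb E\tilde f(x)\le C_2(\varepsilon_T+H4^{-T})R^2\tag{17}$$

for a universal $C_2$. If $\tau=0$, then $w_0$ minimizes every retained loss, so (17) also holds.

It remains to account for the discarded losses. Let $\omega$ be the fraction of indices with $\|\nabla f_i(w_0)\|>\tau$. Its expectation is the probability that a fresh sample strictly exceeds $bT$ independent copies, so $\mathbb E\omega\le1/(bT+1)$. Since $\|x-w^*\|\le17R$ always,

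$$f(x)\le\tilde f(x)+\omega\,\frac{L_{\max}}2(17R)^2.$$

Taking expectations and using (17) proves the theorem. ∎

### C.5 Proof for Theorem 4

Let $T^*=C_3\big(\sqrt{L/\mu}+H/(b\mu)+\log(H/\mu)\big)$ for a sufficiently large universal $C_3$. By Theorem 3 and condition (b), a call with $T\ge T^*$ started at any point $w$ returns $x$ with

$$\mathbb E\operatorname{dist}(x,\mathcal X^*)^2\le\frac{2C}\mu\Big(\frac L{T^2}+\frac H{bT}+\frac H{4^T}\Big)\operatorname{dist}(w,\mathcal X^*)^2\le\frac12\operatorname{dist}(w,\mathcal X^*)^2.$$

With $J=\lceil\log_2(1/\epsilon)\rceil$, every round with $T\ge T^*$ thus ends with expected squared distance at most $2^{-J}R^2\le\epsilon R^2$. The first such round has $T\le2T^*$. Since the budgets double, at most $44JT^*$ mini-batches have been drawn when it ends. ∎
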